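\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Comp}{\mathbb C}
\newcommand{\Nil}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{The Resolution Limit of Index Detection by Random Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A nilpotent matrix $M$ of index $k\geq2$ and norm at most one is observed only through the eigenvalues of $M+\tau G$, with independent complex Ginibre matrices $G$ and noise levels $\tau\geq\delta$. The worst-case distance from the matrices of smaller index that is needed to recognize the index is determined, up to dimension-dependent constants. It is of order $\delta^{2/k}$, except for $k=3$, where it is of order $\delta$. Above this threshold two spectra suffice. Below it, an example of size $3(k-1)$ defeats every method that uses a bounded number of spectra.
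\end{abstract}

\maketitle

\section{Introduction}

A generic perturbation of size $\tau$ splits a Jordan block of size $k$ into eigenvalues at distance of order $\tau^{1/k}$ from the original one \cite{Lid,MBO}; see \cite{DDM} for pencils and \cite{DH} for random perturbations. The exponent can be used as a diagnostic tool \cite{CF}. Recently, Blazhko and Wojtylak \cite{BW} proposed to detect in this way the \emph{index} of a regular pencil $\lambda E-A$, that is, the maximal size of its Kronecker blocks at infinity. This avoids the rank decisions of staircase algorithms, whose failures are analysed in \cite{EM}. For other approaches to nearby Jordan structures we refer to \cite{NP,ZL}.

The randomized method of \cite{BW} normalizes the shifted Cayley transform $(E-hA)^{-1}(E+hA)+I$ to a matrix $M$ of norm one and adds Gaussian noise $\tau G$. The smallest modulus of an eigenvalue is plotted against $\tau$ on a logarithmic scale, and the slope $1/2$ is read as a sign of a nearby pencil of index two. Theorem~1.2 of \cite{BW} bounds the effect of a data error on the expected plot. For the question whether such data determine the index, that paper offers heuristic evidence.

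In a computation, $\tau$ cannot usefully be taken below the level $\delta$ of the rounding errors. The entries of $M$, known with accuracy $\delta$, separate any two classes of matrices that are more than $2\delta$ apart. Our first question is whether the eigenvalues do equally well.

\medskip
(Q1) \emph{Do perturbed eigenvalues reveal the index as soon as the distance to a smaller index is a large multiple of $\delta$?}
\medskip

The answer is negative from index four on, even if the whole spectrum is known exactly and is processed in an arbitrary way. Hence we ask for the true threshold.

\medskip
(Q2) \emph{What is the smallest distance that such a method can resolve?}
\medskip

We determine it for every index. The last question concerns the case treated in \cite{BW}.

\medskip
(Q3) \emph{Is proximity to index two easier to decide than the general theory predicts?}
\medskip

It is. The boundary between indices two and three is the only exception to the general law, and it is the last one at which only a constant factor is lost.

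We study nilpotent matrices $M\in\Comp^{n,n}$, which correspond to pencils with no finite eigenvalues. Every such matrix of norm one arises in the method of \cite{BW}, namely from $E=M$, $A=(M-I)/h$. The index of this pencil is the least $k$ with $M^k=0$, which we call the index of $M$. Using the spectral norm, we put
\[
\Nil_\ell:=\{N\in\Comp^{n,n}:N^\ell=0\},\qquad
d_\ell(M):=\min_{N\in\Nil_\ell}\norm{M-N},\qquad
\theta_k:=\begin{cases}2/k,&k\neq3,\\ 1,&k=3.\end{cases}
\]
Throughout, $G$ is a complex Ginibre matrix: its entries are independent, centered, circular Gaussian variables of variance $1/n$. The total variation distance between two laws is denoted by $\TV$.

\subsection{The lower bound}

\begin{theorem}\label{lower}
Let $k\geq2$ and $n=3(k-1)$. There are constants $C,\beta,\eps_0>0$, depending only on $k$, with the following property. For all $0<\delta\leq2^{-k}$ and $0<\eps\leq\eps_0$ there exist $M_0\in\Nil_{k-1}$ and $M_\eps\in\Nil_k$, both of norm at most one, such that
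\[
d_{k-1}(M_\eps)\geq \frac{\eps\,\delta^{\theta_k}}{C}
\qquad\text{and}\qquad
\sup_{\tau\geq\delta}\ \TV\big(\spec(M_0+\tau G),\,\spec(M_\eps+\tau G)\big)\leq C\eps^\beta .
\]
\end{theorem}

For $k\geq4$, fixed $\eps$ and small $\delta$, the two matrices are much farther apart than $\delta$. So $M_0+\delta G$ and $M_\eps+\delta G$ are easy to tell apart, and the information is lost in the passage to eigenvalues. Corollary~\ref{adaptive} extends the result to several samples at adaptively chosen noise levels.

\subsection{A method attaining the bound}

Write $\det(zI-X)=\sum_{j=0}^n c_j(X)z^{n-j}$. The numbers $c_j(X)$ depend only on the eigenvalues. We keep the idea of measuring a slope, but apply it to these coefficients. Given $\delta>0$ and $K>1$, take
\[
X=M+\delta G,\qquad X'=M+K\delta G',
\]
where $G'$ is an independent copy of $G$. Let $\hat k$ be the smallest $\ell\geq1$ for which
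\begin{equation}\label{test}
|c_j(X')|\geq K^{\lceil j/\ell\rceil-1/2}\,|c_j(X)|,\qquad j=1,\dots,n,
\end{equation}
with $\hat k=\infty$ if there is none.

\begin{theorem}\label{upper}
For every $n\geq2$ and $\alpha\in(0,1)$ there are constants $K,C$ with the following property. Let $\delta>0$, and let $M\in\Comp^{n,n}$ be nilpotent of index $k$ with $\norm M\leq1$. Then $\hat k\leq k$ with probability at least $1-\alpha$. If, in addition, $k\geq2$ and
\[
d_{k-1}(M)\geq C\delta^{\theta_k},
\]
then $\hat k=k$ with probability at least $1-\alpha$.
\end{theorem}

The scope of the two theorems is as follows.
\begin{itemize}
\item The method \eqref{test} needs no prior knowledge of $k$ or of the other block sizes. It also tolerates data errors, see Remark~\ref{errors}.
\item The lower bound concerns methods that draw a new $G$ for each spectrum and use only the eigenvalues, not $G$ itself. It does not concern the deterministic perturbation $E+\tau I$, which is also studied in \cite{BW}.
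\item The constants depend on the dimension, and we do not optimize them.
\end{itemize}

\subsection{Organization of the paper}

Theorem~\ref{lower} is proved in Section~\ref{s:lower}. In Section~\ref{s:dist} we bound $d_\ell(M)$ in terms of the minors of $zI-M$. This is the main tool for Theorem~\ref{upper}, proved in Section~\ref{s:upper}. Section~\ref{s:ex} contains examples.

We write $x\lesssim y$ if $x\leq Cy$ with $C$ depending only on $n$. The symbols $\gtrsim$, $\asymp$ and the word \emph{bounded} are used in the same sense. On polynomials of bounded degree in a bounded number of variables, all norms are equivalent. We also need the following fact, obtained by applying compactness to the product of the normalized polynomials.
\begin{itemize}
\item[(P)] For a bounded number of such polynomials, or Laurent polynomials, there is a single point of the unit torus at which the modulus of each is $\gtrsim$ the modulus of its largest coefficient.
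\end{itemize}
Finally, the usual estimate for shifted Gaussian measures gives
\begin{equation}\label{shift}
\TV(M+\tau G,\,M'+\tau G)\lesssim\norm{M-M'}/\tau .
\end{equation}

\section{Theorem~\ref{lower}: construction, proof, and a corollary}\label{s:lower}

The construction is needed only for $k\geq4$. Put $\ell=k-1$, $s=\lfloor k/2\rfloor\geq2$ and $\omega=\delta^{2/k}\leq1/4$. Define the weights
\[
w_1=\dots=w_{s-1}=\omega,\qquad w_s=\omega^{k/2-s},\qquad w_{s+1}=\dots=w_{\ell-1}=1,\qquad w_\ell=\omega .
\]
Let $w'_s=1$ and $w_i'=w_i$ for the other $i\leq\ell-1$. Then $w_1\cdots w_\ell=\delta$, and
\begin{equation}\label{interlace}
\omega=w_1\leq w_1'\leq w_2\leq w_2'\leq\dots\leq w_{\ell-1}\leq w'_{\ell-1}\leq1 .
\end{equation}
Divide the standard basis of $\Comp^{3\ell}$ into three \emph{chains}: $a_0,\dots,a_{\ell-1}$; $b_1,\dots,b_\ell$; and $e_0,\dots,e_{\ell-1}$. Let $M_0$ annihilate the last vector of each chain, and set
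\[
M_0a_{i-1}=w_ia_i,\qquad M_0b_{i-1}=w_ib_i,\qquad M_0e_{i-1}=w'_ie_i,\qquad
M_\eps:=M_0+\eps\omega\, b_1a_0^* .
\]
Clearly $M_0\in\Nil_\ell$. Since $M_\eps$ raises subscripts by one, $M_\eps\in\Nil_k$. Both matrices have orthogonal columns, and both have norm one for $\eps\leq1$.

We first estimate the distance. Rank conditions on block bidiagonal matrices are a standard tool for this, see \cite{Mal,KMNT}.

\begin{proposition}\label{margin}
If $\eps$ is small enough, depending only on $k$, then $d_\ell(M_\eps)\geq\eps\omega/(2\ell)$.
\end{proposition}

\begin{proof}
For $N\in\Comp^{n,n}$ define an operator on $(\Comp^n)^\ell$ by
\[
T(N)(x_0,\dots,x_{\ell-1})=(Nx_{i-1}-w_ix_i)_{i=1}^\ell,\qquad x_\ell:=0 .
\]
Then $\dim\ker T(N)=\dim\ker N^\ell$ and $\norm{T(N)-T(N')}=\norm{N-N'}$.

We claim that the nonzero singular values of $T(M_0)$ are $\gtrsim\omega$. Fix a chain, number its vectors $0,\dots,\ell-1$, and let $u_1,\dots,u_{\ell-1}$ be its weights. Thus $u_m$ equals $w_m$, $w_{m+1}$ or $w'_m$. The corresponding components of $T(M_0)x$ are $u_mx_{i-1,m-1}-w_ix_{i,m}$, the first term being absent for $m=0$. They split into blocks according to $h=m-i$. For $h\geq0$ the rows of the block have the nonzero entries
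\[
(u_{i+h},\,-w_i),\qquad 1\leq i\leq\ell-1-h,
\]
and for $h<0$ the rows of the transposed block have the nonzero entries
\[
(-w_i,\,u_{i+h+1}),\qquad -h\leq i\leq\ell-1 .
\]
Each of these matrices is bidiagonal and has one more column than rows.

Leave aside the blocks with $h=-1$ of the chains $b$ and $e$. In the other blocks, by \eqref{interlace}, the left entry has modulus at least that of the right one in every row, except possibly the last. Delete the column containing the smaller entry of the last row, or the last column in case of a tie. What remains is a diagonal matrix with entries of modulus at least $\omega$, multiplied by a unipotent bidiagonal matrix with entries of modulus at most one. This proves the claim for these blocks. For the chain $e$ and $h=-1$ the right entry dominates in every row, so we delete the first column. For the chain $b$ and $h=-1$ the matrix is the difference matrix, with rows $(-1,1)$, multiplied by $\diag(w_1,\dots,w_\ell)$. The claim follows.

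Suppose now that $N\in\Nil_\ell$ and $\norm{N-M_\eps}\leq\eps\omega/(2\ell)$. Put $Z=T(N)-T(M_0)$, so that $\norm Z\leq2\eps\omega$. In bases of singular vectors of $T(M_0)$ we have
\[
T(M_0)=\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix},\qquad
T(N)=\begin{bmatrix}\Sigma+Z_{11}&Z_{12}\\Z_{21}&Z_{22}\end{bmatrix},\qquad \norm{\Sigma^{-1}}\lesssim1/\omega .
\]
The two matrices have equal ranks. Hence, for small $\eps$, we get $Z_{22}=Z_{21}(\Sigma+Z_{11})^{-1}Z_{12}$ and $\norm{Z_{22}}\lesssim\eps^2\omega$.

On the other hand, $\xi=(a_0,\dots,a_{\ell-1})$ and $\psi=(\omega b_i/w_i)_{i=1}^\ell$ are right and left null vectors of $T(M_0)$, of norm at most $\sqrt\ell$. Since $\psi^*(T(M_\eps)-T(M_0))\xi=\eps\omega$, we obtain
\[
\eps\omega/2\leq|\psi^*Z\xi|\leq\ell\norm{Z_{22}}\lesssim\eps^2\omega,
\]
which is false for small $\eps$.
\end{proof}

Next we find the size of the coefficients $c_j$. Order the chains as $e,a,b$. For $r=1,2,3$ and $r\leq j\leq r\ell$, let $\Pi_r(j)$ be the product of the $j-r$ largest weights of the first $r$ chains, counted with multiplicity. For other $j$ put $\Pi_r(j)=0$. Define
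\[
S_j:=\max_{r=1,2,3}\tau^r\Pi_r(j),\qquad
\Phi_\eps(G):=\big(c_j(M_\eps+\tau G)/S_j\big)_{j=1}^n .
\]
Two values will be needed:
\begin{equation}\label{values}
\Pi_2(\ell+1)=1,\qquad \Pi_3(2\ell+1)=\omega^{s-1}.
\end{equation}
The first holds because $e$ and $a$ together have $\ell-1$ weights equal to one, for either parity of $k$. For the second, the product of all weights is $\omega^{s-1}(\delta/\omega)^2=\omega^{s-1}\omega^{\ell-1}$. We omit the $\ell-1$ smallest, and they all equal $\omega$ since $3(s-1)\geq\ell-1$.

\begin{proposition}\label{close}
Let $\delta\leq\tau\leq\omega$. The coefficients of the polynomial map $\Phi_0$ are bounded, and those of $\Phi_\eps-\Phi_0$ have modulus $\lesssim\eps$.
\end{proposition}

\begin{proof}
Regard a matrix entry in row $y$ and column $x$ as an edge $x\to y$. Then $c_j$ is a signed sum over families of disjoint cycles covering $j$ vertices. The graph of $M_\eps$ has no cycles. So each term of $c_j(M_\eps+\tau G)$ consists of $r\geq1$ entries of $G$ and $r$ disjoint paths in the graph of $M_\eps$, possibly single vertices, which cover $j$ vertices. The modulus of its coefficient is $\tau^r$ times the product of the $j-r$ weights on the paths. The number of terms is bounded.

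Suppose that the edge $a_0\to b_1$ is not used, and that the paths meet $q$ chains. Then $q\leq r\leq j\leq q\ell$. The chains $a$ and $b$ have the same weights up to order, and those of $e$ are at least as large. All weights are at least $\omega\geq\tau$. Hence the coefficient is at most
\[
\tau^r\omega^{q-r}\Pi_q(j)\leq\tau^q\Pi_q(j)\leq S_j .
\]

If $a_0\to b_1$ is used, delete this edge and the vertex $a_0$, and let $q$ be the number of chains met by the remaining paths. The coefficient is at most $\eps\omega\tau^q\Pi_q(j-1)$. For $j\leq q\ell$ this is at most $\eps\tau^q\Pi_q(j)\leq\eps S_j$. Otherwise the $q$ chains are completely covered, so $a$ is not one of them. Then either they consist of $b$ alone and $j=\ell+1$, or they are $b,e$ and $j=2\ell+1$. The coefficient is at most, respectively,
\[
\eps\delta\tau\leq\eps\tau^2,\qquad \eps\delta\tau^2\omega^{s-1}\leq\eps\tau^3\omega^{s-1}.
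\]
By \eqref{values}, it is at most $\eps S_j$ in both cases.
\end{proof}

Closeness of the coefficients does not by itself give closeness in total variation. We must also exclude an approximate algebraic relation among the components of $\Phi_0$. The following lemma is the main step.

\begin{lemma}\label{product}
Let $f_m(t)=\sum_{i=1}^{L_m}W_{m,i}x_{m,i}t^i$ for $m=1,\dots,r$, where $W_{m,1}=1$ and the ratios $W_{m,i+1}/W_{m,i}$ are positive and nonincreasing in $i$. Merge all ratios into one nonincreasing list, keeping their order within each $f_m$. Let $\Pi(j)$ be the product of the first $j-r$ of them. For $r\leq j\leq\sum L_m$, let $\Psi_j(x)$ be the coefficient of $t^j$ in $f_1\cdots f_r$, divided by $\Pi(j)$.

Then the coefficients of each $\Psi_j$ are at most one. Some maximal minor of the Jacobian matrix of $\Psi$ contains a monomial with coefficient $\pm1$. If the last ratio on the list comes from $f_m$, this monomial does not involve $x_{m,L_m}$.
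\end{lemma}

\begin{proof}
A monomial $x_{1,i_1}\cdots x_{r,i_r}$ of $\Psi_j$ corresponds to a set of $j-r$ positions on the list, namely those of the first $i_m-1$ ratios of each $f_m$. This gives the first statement. Let $\mathfrak m_j$ be the monomial corresponding to the first $j-r$ positions; its coefficient is one. For $j>r$ let $y_j$ be the variable of $\mathfrak m_j$ that is not in $\mathfrak m_{j-1}$, and let $y_r=x_{1,1}$.

A term of $\det[\partial\Psi_j/\partial y_i]$ is specified by a permutation $\pi$ and, for each $j$, a monomial $\mathfrak n_j$ of $\Psi_j$ divisible by $y_{\pi(j)}$. It is a multiple of $\prod_j\mathfrak n_j/\prod_jy_j$. Assign to $x_{m,i}$ a cost equal to the sum of the positions of the first $i-1$ ratios of $f_m$, and add costs in products. Then $\mathfrak m_j$ is the unique cheapest monomial of $\Psi_j$. Therefore $\prod_j\mathfrak n_j=\prod_j\mathfrak m_j$ forces $\mathfrak n_j=\mathfrak m_j$ for all $j$. This in turn forces $\pi(j)\leq j$, so $\pi$ is the identity. Thus $\prod_j(\mathfrak m_j/y_j)$ has coefficient one, and it does not contain the last $y_j$.
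\end{proof}

\begin{proposition}\label{jacobian}
There is a matrix with entries of modulus at most one at which the Jacobian matrix $J$ of $\Phi_0$ satisfies $JJ^*\gtrsim I$.
\end{proposition}

\begin{proof}
For chains $x,y$ put $f_{xy}(t)=\sum_iW_{y,i}\,g_{xy,i}\,t^i$. Here $g_{xy,i}$ is the entry of $G$ representing the edge $x_{\ell-1}\to y_{\ell-i}$, and $W_{y,i}$ is the product of the weights on the path from $y_{\ell-i}$ to $y_{\ell-1}$. The sum runs over $1\leq i\leq\ell$, or over $1\leq i\leq\ell-1$ if $y=b$. To $f_{ba}$ we add the term $\omega W_{a,\ell}\,g_{ba,\ell+1}t^{\ell+1}$, where $g_{ba,\ell+1}$ represents $b_\ell\to a_0$. By \eqref{interlace}, all these polynomials have the form required in Lemma~\ref{product}.

Set to zero the entries of $G$ that do not occur in $f_{ee},f_{ea},f_{be},f_{eb},f_{ba},f_{ae}$. Then every cycle of $M_0+\tau G$ passes through $e_{\ell-1}$, and so
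\begin{equation}\label{cycles}
-\sum_{j=1}^nc_j(M_0+\tau G)\,t^j=\tau f_{ee}+\tau^2\,(f_{ea}f_{ae}+f_{eb}f_{be})+\tau^3f_{eb}f_{ba}f_{ae}.
\end{equation}
Consider points with $f_{ee}=f_{ea}=f_{be}=0$. There the differentials of the three summands involve disjoint groups of variables: those of $f_{ee}$; those of $f_{ea},f_{be}$; and those of $f_{eb},f_{ba},f_{ae}$. For $r=1,2,3$, divide the coefficient of $t^j$ in the $r$th summand by $\tau^r\Pi_r(j)$, where $r\leq j\leq r\ell$. Let $J_r$ be the Jacobian matrix of these quotients with respect to the $r$th group.

The matrix $J_1$ is the identity. Lemma~\ref{product} applies directly to $J_3$, since the ratios in $f_{eb},f_{ba},f_{ae}$ are exactly the weights of the three chains. The matrix $J_2$ comes from $f_{ae}\,df_{ea}+f_{eb}\,df_{be}$. This is the differential of $(f,g)\mapsto fg$, where $f$ has weights $W_{e,i}$ and $g$ has weights $W_{a,i}$, at the point $(f_{ae},f_{eb})$. Indeed, $W_{b,i}=W_{a,i}$ for $i<\ell$, so the only restriction on this point is that the last coefficient of $g$ vanishes. The last ratio of $g$ is $\omega$ and may be placed last on the list. Hence the monomial provided by the lemma survives the restriction.

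By (P), we may choose the variables of the third group on the unit torus so that both $J_2$ and $J_3$ have a maximal minor of modulus $\gtrsim1$. Their entries are bounded, so $J_rJ_r^*\gtrsim I$ for all $r$. The groups being disjoint, for $v\in\Comp^n$ we get
\[
\norm{J^*v}^2\gtrsim\sum_{r=1}^3\sum_{j=1}^n\Big(\frac{\tau^r\Pi_r(j)}{S_j}\Big)^2|v_j|^2\geq\norm v^2 .\qedhere
\]
\end{proof}

We use the following result of Bogachev, Kosov and Zelenov \cite[Section~4]{BKZ}, which improves an estimate from \cite{NNP}. Their bound is in terms of the Kantorovich--Rubinstein distance between the two laws, which does not exceed $\mathbb E\norm{f-g}$.

\begin{theorem}\label{bkz}
Given positive integers $m,D$ and numbers $a,b>0$, there are $C,\beta>0$ with the following property. Let $f,g$ be $\mathbb R^m$-valued polynomials of degree at most $D$ in a standard Gaussian vector. Suppose that all their components have variance at most $b$, and that
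\[
\mathbb E\det[\langle\nabla f_i,\nabla f_j\rangle]\geq a,\qquad \mathbb E\det[\langle\nabla g_i,\nabla g_j\rangle]\geq a .
\]
Then $\TV(f,g)\leq C(\mathbb E\norm{f-g})^\beta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{lower}]
For $k=2,3$ take $M_0=0$ and $M_\eps=\eps\delta N$, where $N$ is a fixed matrix of norm one and index $k$. The set $\Nil_{k-1}$ is a closed cone, so $d_{k-1}(M_\eps)\asymp\eps\delta$. The second inequality follows from \eqref{shift}.

For $k\geq4$ take the matrices constructed above. Proposition~\ref{margin} gives the first inequality. If $\tau\geq\omega$, the second follows from \eqref{shift}. If $\delta\leq\tau\leq\omega$, apply Theorem~\ref{bkz} to $\Phi_0$ and $\Phi_\eps$, viewed as maps to $\mathbb R^{2n}$. By Proposition~\ref{close}, the variances are bounded and $\mathbb E\norm{\Phi_\eps-\Phi_0}\lesssim\eps$. For $\Phi_0$ the determinant in the theorem is a constant multiple of $(\det JJ^*)^2$. This is a nonnegative polynomial of bounded degree in the real coordinates of $G$, so Proposition~\ref{jacobian} and the equivalence of norms show that its expectation is $\gtrsim1$. By Proposition~\ref{close}, the same holds for $\Phi_\eps$ if $\eps_0$ is small. Thus $\TV(\Phi_0,\Phi_\eps)\lesssim\eps^\beta$. The two spectra are obtained from $\Phi_0$ and $\Phi_\eps$ by the same map, which completes the proof.
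\end{proof}

\begin{corollary}\label{adaptive}
Let $M_0,M_\eps$ be as in Theorem~\ref{lower}. Suppose that a randomized procedure sees only the spectra of $M+\tau_iG_i$, $i=1,\dots,m$, where the $G_i$ are independent and each $\tau_i\geq\delta$ may depend on the earlier spectra. If it has to decide between $M=M_0$ and $M=M_\eps$, then its two error probabilities add up to at least $1-Cm\eps^\beta$.
\end{corollary}

\begin{proof}
Run it on both matrices with the same internal randomness. As long as the observations agree, the runs choose the same $\tau_i$, and the next spectra can be coupled to differ with probability at most $C\eps^\beta$.
\end{proof}

\section{Distance to matrices of a given index}\label{s:dist}

For $0\leq r,j\leq n$, let $\mu_{r,j}$ be the largest modulus of the coefficient of $z^{n-j}$ in a minor of order $n-r$ of $zI-M$. The minor of order zero is $1$. Thus $\mu_{r,j}=0$ for $j<r$, $\mu_{j,j}=1$, and $\mu_{r,j}$ is homogeneous of degree $j-r$ in $M$. Let $\wedge^rB$ denote the matrix of minors of order $r$ of $B$. For nilpotent $M$, Jacobi's identity for the minors of the inverse gives
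\begin{equation}\label{jacobi}
\mu_{r,j}\asymp\norm{\text{the coefficient of }z^{-j}\text{ in }\wedge^r(zI-M)^{-1}} .
\end{equation}
In particular,
\begin{equation}\label{vanish}
M\in\Nil_\ell\quad\Longrightarrow\quad\mu_{r,j}=0\ \text{ for }j>r\ell .
\end{equation}

We need a quantitative converse. Classical results on nilpotent approximation, such as \cite{AS}, use the norms of the powers of $M$, which correspond to $r=1$. We use all $r$. The proof relies on the well-known Wiener--Hopf factorization of triangular matrix functions, see \cite{CG}.

\begin{proposition}\label{factor}
Let $M$ be nilpotent, $\ell\geq1$ and $\eta>0$. Suppose that for every $r$ the maximum of $\mu_{r,j}\eta^{-j}$ over $j$ is attained at some $j\leq r\ell$. Then $d_\ell(M)\lesssim\eta$.
\end{proposition}

\begin{proof}
\emph{Step 1: choice of a circle.} Let $B\geq1$ be a constant depending only on $n$, to be fixed in Step~2. The nonzero minors of $zI-M$ have at most $n4^n$ roots altogether. So one of the annuli $\rho/2<|z|<2\rho$ with $\rho=4^iB\eta$, $0\leq i\leq n4^n$, contains none of them. Divide $M$ and $\eta$ by this $\rho$. Then $\rho=1$ and $\eta\leq1/B$, and it suffices to prove $d_\ell(M)\lesssim1$. The hypothesis now gives
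\begin{equation}\label{tail}
\mu_{r,j}\leq B^{-1}\max_{j'}\mu_{r,j'},\qquad j>r\ell .
\end{equation}

Let $\mathcal W$ be the Banach algebra of absolutely convergent Fourier series on the unit circle. Write $\mathcal W=\mathcal W_+\oplus\mathcal W_-$ for the splitting into nonnegative and negative powers of $z$. In this proof, boundedness of a function refers to the norm of $\mathcal W$. Separating the roots inside and outside the circle, we write each nonzero minor as
\begin{equation}\label{scalar}
p=\gamma z^{m}p^-p^+,\qquad p^-=\prod_{\nu=1}^m(1-\zeta_\nu/z),\qquad p^+=\prod_\nu(1-z/\zeta'_\nu),
\end{equation}
with $|\zeta_\nu|\leq1/2$ and $|\zeta'_\nu|\geq2$. The functions $(p^-)^{\pm1}\in1+\mathcal W_-$ and $(p^+)^{\pm1}\in\mathcal W_+$ are bounded, and $|p|\asymp|\gamma|$ on the circle.

\emph{Step 2: elimination.} Apply Gaussian elimination with complete pivoting to the invertible matrix $I-M$. Let $P(z)$ be $zI-M$ with rows and columns permuted accordingly. Let $p_i=\gamma_iz^{m_i}p_i^-p_i^+$ be its leading principal minors, so that $p_0=1$ and $p_n=\pm z^n$. Then
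\[
P=LDU,\qquad D=\diag(D_1,\dots,D_n),\qquad D_i=p_i/p_{i-1},
\]
where $L$ and $U$ are lower and upper unipotent triangular matrices whose entries are quotients of minors. At $z=1$ these entries have modulus at most one, and $|D_{i+1}(1)|\leq2|D_i(1)|$. By \eqref{scalar}, the matrices $L,U$ and the quotients $D_j/D_i$ with $j>i$ are therefore bounded.

By the Cauchy--Binet formula, every minor of order $i$ has modulus $\lesssim|p_i(1)|$ at $z=1$. Hence $|p_i|\gtrsim\max_j\mu_{n-i,j}$ on the whole circle. None of these constants depends on $B$. Fix $B$ so large that, by \eqref{tail}, the terms of $p_i$ of degree less than $n-(n-i)\ell$ have total modulus smaller than $|p_i|$ on the circle. Rouch\'e's theorem gives
\[
m_i\geq m_i':=\max\{0,\,n-(n-i)\ell\}.
\]
Note that $m_0=m'_0=0$, $m_n=m'_n=n$ and $0\leq m'_i-m'_{i-1}\leq\ell$.

\emph{Step 3: redistribution of the exponents.} Put $h_i=m_i-m_i'\geq0$. Let $H(z)$ have first column $\big((-1)^{i-1}z^{h_i}\big)_{i=1}^n$, ones on the superdiagonal, and zeros elsewhere. This polynomial matrix has leading principal minors $z^{h_i}$, and $\det H=1$. Thus
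\[
H=L_1ZU_1,\qquad Z=\diag(z^{h_i-h_{i-1}}),
\]
with lower and upper unipotent triangular $L_1,U_1$. Their entries are Laurent polynomials from a finite list depending only on $n$, so they are bounded. We have $D=D_-ZD_+$, where
\[
D_-=\diag\Big(\frac{p_i^-}{p_{i-1}^-}\Big),\qquad
D_+=\diag\Big(\frac{\gamma_i}{\gamma_{i-1}}\,z^{m'_i-m'_{i-1}}\,\frac{p_i^+}{p_{i-1}^+}\Big).
\]
Substituting $Z=L_1^{-1}HU_1^{-1}$, we obtain
\[
P=D_-\tilde L\,H\,D_+\tilde U,\qquad
\tilde L=D_-^{-1}LD_-L_1^{-1},\qquad \tilde U=D_+^{-1}U_1^{-1}D_+U .
\]
The matrices $\tilde L,\tilde U$ are lower and upper unipotent triangular, and both are bounded. For $\tilde U$ this uses the pivoting: conjugation by $D_+$ multiplies the entry $(i,j)$, $j>i$, by $D_j/D_i$ times a bounded function.

\emph{Step 4: factorization.} We can write $\tilde L=L_-L_+$ with bounded lower unipotent triangular factors, such that $L_--I$ has entries in $\mathcal W_-$ and $L_+$ has entries in $\mathcal W_+$. Indeed, the equations
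\[
(L_-)_{ij}+(L_+)_{ij}=\tilde L_{ij}-\sum_{j<\nu<i}(L_-)_{i\nu}(L_+)_{\nu j},\qquad i>j,
\]
are solved by induction on $i-j$. Likewise $\tilde U=U_+U_-$. Therefore
\begin{equation}\label{WH}
L_-^{-1}D_-^{-1}\,P\,U_-^{-1}=L_+HD_+U_+ .
\end{equation}
Undo the permutations of rows and columns. The left-hand side becomes $(I+Y_1)(zI-M)(I+Y_2)$, where $Y_1,Y_2$ are bounded and have entries in $\mathcal W_-$. The right-hand side contains no negative powers of $z$. Hence both sides equal $zI-N$, where $M-N$ is the coefficient of $z^{-1}$ in $Y_1+Y_2$. In particular, $\norm{M-N}\lesssim1$.

The matrices $L_+,H,U_+$ are holomorphic in the unit disc and have determinant one. So the form of $D_+$ shows that $\det(zI-N)$ vanishes to order $n$ at zero, and that $z^\ell(zI-N)^{-1}$ is holomorphic there. Thus $N^\ell=0$.
\end{proof}

\section{Proof of Theorem~\ref{upper}}\label{s:upper}

The hypothesis of Proposition~\ref{factor} compares the numbers $\mu_{r,j}$ for fixed $r$. The test \eqref{test} compares them for fixed $j$. We say that $M$ is \emph{$\ell$-admissible at level $t$} if, for every $j=1,\dots,n$, the maximum
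\[
\nu_j(t):=\max_r t^r\mu_{r,j}
\]
is attained at some $r\geq j/\ell$. The exponent $2/k$ appears in the passage from one condition to the other.

\begin{proposition}\label{general}
Let $\ell\geq1$, $k=\ell+1$, $M\in\Nil_k$ and $\norm M\leq1$. If $M$ is $\ell$-admissible at level $t$, then $d_\ell(M)\lesssim t^{2/k}$.
\end{proposition}

\begin{proof}
We may assume that $t\leq1$ and $k\leq n$. By \eqref{jacobi}, $\mu_{1,k}\asymp\norm{M^\ell}$. All $\mu_{r,j}$ are bounded, so admissibility for $j=k$ gives $t\mu_{1,k}\lesssim t^2$. Hence
\begin{equation}\label{power}
\norm{M^\ell}\lesssim t .
\end{equation}
Let $\eta=Bt^{2/k}$, with $B\geq1$ to be fixed at the end. Put
\[
F(z)=z^\ell(zI-M)^{-1}=Q(z)+M^\ell/z,\qquad
\phi_r=\max_j\mu_{r,j}\eta^{r\ell-j},\qquad \phi_r^-=\max_{j>r\ell}\mu_{r,j}\eta^{r\ell-j},
\]
where $Q$ is a polynomial and an empty maximum is zero. We show that $\phi_r^-<\phi_r$ for all $r$, which is enough by Proposition~\ref{factor}. For $r=0$ this is clear, so let $r\geq1$.

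By \eqref{jacobi}, $\phi_r\asymp\max_{|z|=\eta}\norm{\wedge^rF(z)}$, and $\phi_r^-$ measures the negative powers of $z$ in $\wedge^rF$. These are the same as in $\wedge^rF-\wedge^rQ$. Expand the minors of $Q=F-M^\ell/z$ by Laplace's rule and use \eqref{power} and Cauchy's inequalities. This gives
\begin{equation}\label{down}
\phi_r^-\lesssim\max_{1\leq i\leq r}\,(t/\eta)^i\phi_{r-i}.
\end{equation}
On the other hand, if $j>r\ell$, admissibility provides $i\geq1$ with $\mu_{r,j}\leq t^i\mu_{r+i,j}$. Therefore
\begin{equation}\label{up}
\phi_r^-\leq\max_{1\leq i\leq n-r}\,(t/\eta^\ell)^i\phi_{r+i}.
\end{equation}

By (P), there is a point $z_0$ with $|z_0|=\eta$ and $\norm{\wedge^qF(z_0)}\asymp\phi_q$ for all $q$. Let $s_1\geq\dots\geq s_n>0$ be the singular values of $F(z_0)$. Then $\phi_q\asymp s_1\cdots s_q$, so that
\[
\phi_{r-i}\lesssim s_r^{-i}\phi_r,\qquad \phi_{r+i}\lesssim s_r^{i}\phi_r .
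\]
The product of the numbers $t/(\eta s_r)$ and $ts_r/\eta^\ell$ is $t^2/\eta^k=B^{-k}$. So one of them is at most $1/B$, and either \eqref{down} or \eqref{up} gives $\phi_r^-\lesssim\phi_r/B$. The implied constant does not depend on $B$. It remains to take $B$ large.
\end{proof}

For $\ell=2$ a different argument gives a linear bound, with no assumption on $M$.

\begin{proposition}\label{two}
If $M\in\Comp^{n,n}$ is $2$-admissible at level $t$, then $d_2(M)\lesssim t$.
\end{proposition}

\begin{proof}
By homogeneity assume that $t=1$. In the exterior algebra with generators $\xi_i,\bar\xi_i$, $i=1,\dots,n$, associate with a matrix $X=[x_{ij}]$ the form $\widehat X=\sum x_{ij}\,\xi_i\wedge\bar\xi_j$, and put $\Omega=\widehat I$. The coefficients of $\widehat X^h$ are the minors of order $h$ of $X$, multiplied by $\pm h!$. Expanding $(z\Omega-\widehat M)^{n-r}$, we find
\begin{equation}\label{forms}
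\mu_{r,j}\asymp\big\|\Omega^{n-j}\wedge\widehat M^{\,j-r}\big\|,\qquad r\leq j .
\end{equation}
Let $M=\sum\sigma_iu_iv_i^*$ be a singular value decomposition with $\sigma_1\geq\dots\geq\sigma_n$, and let $\pi_h=\prod_{i\leq h}\max\{\sigma_i,1\}$. By \eqref{forms}, $\mu_{r,j}\lesssim\pi_{j-r}$. Admissibility then yields
\begin{equation}\label{half}
\mu_{r,j}\lesssim\pi_{\lfloor j/2\rfloor}\quad\text{for all }r,j .
\end{equation}
Since $\max_r\mu_{r,n}\asymp\pi_n$, it follows that $\sigma_i\lesssim1$ for $i>n/2$. Let $q$ be the number of indices $i\leq n/2$ with $\sigma_i>1$. Then $\sigma_i\lesssim1$ for all $i>q$.

Let $\Lambda$ be the adjoint of multiplication by $\Omega$. We use the linear-algebraic Lefschetz theorem \cite[Proposition~1.2.30]{Huy}: a form $\varphi$ of degree $m\leq n$ satisfies $\Lambda\varphi=0$ if and only if $\Omega^{n-m+1}\wedge\varphi=0$. In finite dimensions this implies $\norm{\Lambda\varphi}\lesssim\norm{\Omega^{n-m+1}\wedge\varphi}$. Take $\varphi=\widehat M^{\,r+1}$ with $0\leq r<q$. By \eqref{forms} and \eqref{half},
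\begin{equation}\label{lef}
\big\|\Lambda\widehat M^{\,r+1}\big\|\lesssim\mu_{r,2r+1}\lesssim\sigma_1\cdots\sigma_r .
\end{equation}
Up to a nonzero constant factor, the coefficients of $\Lambda\widehat M^{\,r+1}$ are the entries of the partial trace $Y$ of $\wedge^{r+1}M$. It can be computed in any orthonormal basis, so
\[
\langle Yx,y\rangle=\sum_{i=1}^n\big\langle(\wedge^{r+1}M)(v_i\wedge x),\,v_i\wedge y\big\rangle,\qquad x,y\in\wedge^r\Comp^n .
\]

First let $a,b\leq r+1$ be distinct. Take for $x$ the exterior product of the $v_i$ with $i\leq r+1$, $i\neq a$, and for $y$ that of the $u_i$ with $i\leq r+1$, $i\neq b$. Only the summand $i=a$ survives, and it equals $\pm\sigma_1\cdots\sigma_{r+1}\,v_a^*u_b$. So \eqref{lef} gives $\sigma_{r+1}|v_a^*u_b|\lesssim1$.

Next take $x=v_1\wedge\dots\wedge v_r$ and $y=u_1\wedge\dots\wedge u_r$. The sum equals $\sigma_1\cdots\sigma_r\sum_{i>r}\sigma_iv_i^*u_i$. Hence $|\sum_{i>r}\sigma_iv_i^*u_i|\lesssim1$ for $r<q$, and the same is clear for $r=q$. Subtracting consecutive sums gives $\sigma_a|v_a^*u_a|\lesssim1$ for $a\leq q$. Altogether, with $C_1\geq1$ depending only on $n$,
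\[
|v_a^*u_b|\leq C_1/\sigma_{\max\{a,b\}},\qquad a,b\leq q .
\]

Let $q'$ be the number of indices $a\leq q$ with $\sigma_a\geq2nC_1$. The Gram matrix of $u_1,v_1,\dots,u_{q'},v_{q'}$ is at least $I/2$. Thus the projection of $u_a$ or $v_a$ onto the span of the preceding vectors has norm $\lesssim1/\sigma_a$. The Gram--Schmidt process produces an orthonormal system $\tilde u_1,\tilde v_1,\dots,\tilde u_{q'},\tilde v_{q'}$ with $\norm{\tilde u_a-u_a}+\norm{\tilde v_a-v_a}\lesssim1/\sigma_a$. The matrix $N=\sum_{a\leq q'}\sigma_a\tilde u_a\tilde v_a^*$ satisfies $N^2=0$ and $\norm{M-N}\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Laplace's rule, $\det(zI-M-\tau G)$ is a signed sum of products of a minor of $\tau G$ and the complementary minor of $zI-M$. Different minors of $G$ have no monomial in common. Hence
\[
\big(\mathbb E|c_j(M+\tau G)|^2\big)^{1/2}\asymp\nu_j(\tau)>0 .
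\]
The Carbery--Wright inequality \cite{CW}, applied to $|f|^2$, shows that a nonzero polynomial $f(G)$ of degree at most $n$ satisfies $\mathbb P\big(|f|^2\leq x\,\mathbb E|f|^2\big)\lesssim x^{1/(2n)}$. Together with Markov's inequality, it provides $L=L(n,\alpha)\geq1$ such that, with probability at least $1-\alpha$, all the quotients
\[
|c_j(X)|/\nu_j(\delta),\qquad |c_j(X')|/\nu_j(K\delta),\qquad j=1,\dots,n,
\]
lie in $[1/L,L]$. Fix $K>L^4$ and assume that this event occurs.

By \eqref{vanish} with $\ell=k$, we have $\nu_j(K\delta)\geq K^{\lceil j/k\rceil}\nu_j(\delta)$ for all $j$. So \eqref{test} holds for $\ell=k$, and $\hat k\leq k$.

Suppose that $\hat k<k$. The condition \eqref{test} becomes weaker as $\ell$ grows, so it holds for $\ell=k-1$. Then $M$ is $\ell$-admissible at level $K\delta$. Otherwise we would have $\nu_j(K\delta)\leq K^{\lceil j/\ell\rceil-1}\nu_j(\delta)$ for some $j$, and hence
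\[
|c_j(X')|\leq L^2K^{\lceil j/\ell\rceil-1}|c_j(X)|<K^{\lceil j/\ell\rceil-1/2}|c_j(X)| .
\]
Now Proposition~\ref{two} for $k=3$, and Proposition~\ref{general} for $k\neq3$, give $d_{k-1}(M)\lesssim(K\delta)^{\theta_k}$. For large $C$ this contradicts $d_{k-1}(M)\geq C\delta^{\theta_k}$.
\end{proof}

\begin{remark}\label{errors}
Suppose that the method is run on $M+\Delta$ in place of $M$, with a fixed error $\Delta$ that need not preserve nilpotency. By \eqref{shift}, the failure probability in Theorem~\ref{upper} grows by $\lesssim\norm\Delta/\delta$. So it suffices to take $\delta$ to be a large multiple of the data error.
\end{remark}

\section{Examples}\label{s:ex}

\subsection{A turning point at the distance to index two}
Let $M\in\Comp^{3,3}$ be a single chain with weights $1$ and $d\in(0,1)$. Matrices in $\Nil_2$ have rank at most one here, so $d_2(M)=d$. For $\tau\leq1$ we have $\nu_3(\tau)=\max\{d\tau,\tau^2\}$. Thus the slope of $\nu_3$ changes from $1$ to $2$ exactly at $\tau=d_2(M)$, in agreement with Proposition~\ref{two}.

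\subsection{The first loss of resolution}
For $k=4$ the matrices of Section~\ref{s:lower} have size $9$. The chains $a,b,e$ carry the weights $(\omega,1)$, $(1,\omega)$, $(\omega,1)$, where $\omega=\sqrt\delta$. The Jordan blocks have sizes $3,3,3$ for $M_0$ and $4,3,2$ for $M_\eps$, and $d_3(M_\eps)\geq\eps\sqrt\delta/6$ for small $\eps$. The block of size four contributes a term of size $\eps\delta\tau$ to $c_4$. It is covered by terms of size $\tau^2$, which come from pairs of edges of weight one and are present for both matrices.

\subsection{The role of the shorter blocks}
Let $J_m$ be the nilpotent Jordan block of size $m$, and let $M=wJ_k\oplus J_{k-2}$ with $k\geq4$ and $0<w<1$. Cutting the long chain costs $w$. However, $\mu_{1,k}=w^{k-1}$ and $\mu_{1,k-2}=1$, so Proposition~\ref{factor} applies with $\ell=k-1$ and $\eta=w^{(k-1)/2}$. Hence $d_{k-1}(M)\lesssim w^{(k-1)/2}$. The distance to a smaller index therefore cannot be read from the largest block alone.

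\section{Conclusions}

For nilpotent matrices of norm at most one, we have determined the worst-case resolution of index detection from a bounded number of independently perturbed spectra, up to dimension-dependent constants. At noise levels $\tau\geq\delta$ it is $\delta$ for $k=2,3$ and $\delta^{2/k}$ for $k\geq4$, and a slope test on the characteristic polynomial attains it. This answers (Q1)--(Q3). We have not determined the dependence of the constants on the dimension, nor treated pencils with finite eigenvalues or methods that reuse one perturbation at several noise levels.

\end{document}
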